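# What Is Joint Caching Worth in Mobile Hybrid IoT Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hybrid caching networks in which $n$ randomly walking devices, each caching one object, share a library of $M$ objects of known popularity with static femto access points (FAPs). For regularly placed FAPs, Do, Jeon, and Shin expressed the delay-to-throughput ratio of their routing protocol in terms of replica counts. They showed that optimizing the two tiers jointly can beat a separate baseline by a polynomial factor. We show that almost all of this gain is available without coordination. For their objective, one device allocation, chosen without any knowledge of the FAPs, is within a factor $(1+o(1))\ln M/\ln\ln M$ of the joint optimum for all FAP densities and cache sizes. In the worst case over popularity distributions this factor is optimal, including its constant, whereas the baseline loses $\Theta(M^{1/4})$. We also find the optimal order for every Zipf exponent.

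We then allow arbitrary FAP positions, arbitrary FAP cache sizes, and coded placement on a grid with $n\ge 4M$ sites. If the caches stay fixed for $T$ slots and $S=\min\{T,M\}$, mobility increases the optimal mean distance to content by a worst-case factor $\Theta(\sqrt{\ln S/\ln\ln S})$. The upper bound needs no coding. The lower bound holds for every code, even when the deployment is known.

## I. Introduction

A hybrid Internet-of-Things (IoT) network stores content in two tiers, mobile devices and static FAPs. The best use of a device cache depends on the FAPs. Where FAPs are dense, devices should concentrate on a few popular objects, and where FAPs are sparse, devices must cover much more of the library. However, device caches may be loaded by a party that does not know the FAP deployment, and a device may later walk into a region with a different FAP density. This paper determines what these two mismatches cost.

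### A. Prior Work

For static grids, Gitzenis, Paschos, and Tassiulas [2] derived scaling laws from replication proportional to the $2/3$ power of popularity. Mahdian and Yeh [3] treated random networks, with and without base stations, within a class of random uncoded placements. Liu, Lau, and Caire [4] proved information-theoretic converses for static device-to-device networks. For mobile networks without FAPs, Alfano, Garetto, and Leonardi [5] found that performance degrades as the flight size of the walk grows.

The closest work is that of Do, Jeon, and Shin [1], who combined random-walk devices with a regular grid of finite-cache FAPs under Zipf popularity. We start from two of their conclusions. First, joint optimization of the tiers can be polynomially better than a baseline in which each tier is optimized as if the other were absent [1, Sec. VII]. Second, under their multihop protocol, mobile and static networks have the same trade-off [1, Remark 1]. The first conclusion concerns one particular separate design, and the second concerns regular deployments.

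For other objectives, Rao et al. [6] compared joint and non-joint two-tier placement by simulation, and Serbetci and Goseling [7] optimized one tier at a time. We know of no earlier bound on the loss of the *best* device allocation that ignores the FAPs, or on the cost of mobility under arbitrary deployments.

Several of our tools come from elsewhere. Dividing a budget evenly among geometrically spaced guesses is a standard technique, used for example in universal restart strategies [8]. Network flows were applied to hierarchical cache placement in [9]. Our distance measure for coded caches is essentially the latency studied in [10], where coding is shown to help strictly in some networks. Lemma 4 adapts the entropy argument behind priority encoding transmission [11] and symmetric multilevel diversity coding [12].

### B. Main Contributions

Throughout, each device caches one object and the popularity distribution is known. The first three contributions concern the allocation objective of [1], with losses measured in its delay-to-throughput ratio.

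- The best separate design loses a factor $(1+o(1))\ln M/\ln\ln M$ in the worst case over popularity distributions (Theorems 1 and 2).
- Under Zipf popularity with exponent $\alpha$, its loss is $\Theta((\ln M)^{2\alpha-2})$ for $1<\alpha<3/2$, $\Theta(\ln\ln M)$ for $\alpha=3/2$, and $\Theta(1)$ otherwise (Theorem 3).
- The worst-case loss of the baseline of [1] is $\Theta(M^{1/4})$ (Theorem 6). The polynomial gap in [1] is therefore due to the choice of baseline.
- For arbitrary deployments on a grid with $n\ge4M$, and arbitrary coded placement, the same minimax quantity governs the cost of mobility (Theorems 4 and 5). In mean distance to content, the worst-case cost over $T$ slots is $\Theta(\sqrt{\ln S/\ln\ln S})$, where $S=\min\{T,M\}$ (Corollary 1). We make no throughput claim for irregular deployments.

### C. Organization

Section II gives the models and metrics. Section III analyzes separate allocation under regular deployments, and Section IV treats arbitrary deployments. Section V returns to the baseline, and Section VI concludes. The longer proofs are in the appendices.

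### D. Notations

We write $x^+=\max\{x,0\}$. Inequalities between vectors hold coordinatewise. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line. In statements about Zipf popularity, implied constants may depend on $\alpha$.

## II. Network Model and Performance Metrics

### A. Network Model

The library is $\mathcal M=\{1,\dots,M\}$ with $M\ge2$. Object $m$ is requested with probability $p_m$, where $p_1\ge\dots\ge p_M>0$. Zipf popularity means $p_m\propto m^{-\alpha}$ with $\alpha>0$. Each of the $n$ devices caches one object, which is the case $K_n=1$ of [1]. Caches are filled in a caching phase and do not change during delivery.

*Regular deployments.* As in [1], there are $f$ regularly placed FAPs, each caching $K$ objects, where $1\le K\le M$. Let $t=f/n\in[0,1]$ be the FAP density. If object $m$ has $na_m$ replicas at devices and $nb_m$ replicas at FAPs, the caching constraints are

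$$a\in\Delta=\Big\{a\ge0:\sum_m a_m\le1\Big\},\qquad b\in\mathcal B(t,K)=\Big\{b:0\le b_m\le t,\ \sum_m b_m\le tK\Big\}.\tag{1}$$

*Arbitrary deployments.* The sites form an $\ell\times\ell$ torus $\mathbb T$ with the maximum-norm distance, where $\ell$ is a power of two and $n=\ell^2\ge4M$. At slot $0$ there is one device at each site. The devices then perform independent simple random walks, one step per slot. A *deployment* is a function $\kappa:\mathbb T\to\{0,1,2,\dots\}$ giving the FAP cache size at each site.

The objects $W_1,\dots,W_M$ are independent and uniform on a common finite alphabet, and entropy is normalized so that $H(W_m)=1$. A *placement* stores in each cache an arbitrary function of the library whose entropy is at most the cache size. All the caches together must determine every object. A placement may depend on $p$, $\kappa$, the horizon, and the initial positions, but not on the later moves. It is *uncoded* if every cache stores whole objects.

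### B. Performance Metrics

For regular deployments we use the objective of [1], which in our normalization is

$$J(a,b)=\sum_m\frac{p_m}{\sqrt{a_m+b_m}},\qquad J^*(t,K)=\min_{a\in\Delta,\ b\in\mathcal B(t,K)}J(a,b).\tag{2}$$

According to [1, Theorem 1], the routing protocol of that paper has delay-to-throughput ratio $\Theta(J^2)$. We therefore report squared ratios. None of our proofs uses this relation.

The constraints (1) omit integrality and the requirement that every object be stored. To restore both, give object $m$ exactly $\lfloor(n-2M)a_m\rfloor+2$ device replicas and $\lfloor nb_m\rfloor$ FAP replicas. When $M=o(n)$, as in [1], this increases $J$ by a factor of at most $1+o(1)$.

**Definition 1 (Price of separation).** For a set $\mathcal I\subseteq[0,1]$ of possible FAP densities,

$$\Pi(p,\mathcal I)=\inf_{a\in\Delta}\ \sup_{t\in\mathcal I,\ 1\le K\le M}\ \frac{\min_{b\in\mathcal B(t,K)}J(a,b)}{J^*(t,K)}.\tag{3}$$

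This definition lets the FAPs adapt to the devices, which strengthens the lower bounds. Our upper bound on $\Pi$ does not use that freedom.

**Definition 2 (Retrieval distance).** In an arbitrary deployment, let $\mathbb B(v,r)$ be the set of sites at distance less than $r$ from $v$. Let $R_m(v,\tau)$ be the least integer $r\ge1$ such that the caches located in $\mathbb B(v,r)$ at slot $\tau$ determine $W_m$. The mean retrieval distance over $T$ slots is

$$L=\frac1{nT}\sum_{\tau=0}^{T-1}\sum_{v\in\mathbb T}\sum_m p_m\,\mathbb E[R_m(v,\tau)].\tag{4}$$

Its infimum over all placements is denoted by $L^*(T)$.

We have $1\le R_m\le\ell$. For an uncoded placement, $R_m-1$ is the distance to the closest holder, which sets the hop count in [1]. The value $L^*(1)$ is the optimum for static devices.

## III. Separate Cache Allocation under Regular Deployments

In this section, we reduce (3) to a problem with one parameter and then solve that problem.

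### A. Problem Formulation

For $t\ge0$, define

$$J_t(a)=\sum_m\frac{p_m}{\sqrt{a_m+t}},\qquad G(t)=\min_{a\in\Delta}J_t(a),\tag{5}$$

and let $a^t$ be the minimizer. This is problem (2) when every FAP stores the whole library. The reduced problem is

$$\rho(p,\mathcal I)=\min_{a\in\Delta}\ \sup_{t\in\mathcal I}\frac{J_t(a)}{G(t)}.\tag{6}$$

The function $G$ is nonincreasing. For $a\in\Delta$ and $x\ge1$,

$$(1+t)^{-1/2}\le G(t)\le J_t(a)\le t^{-1/2},\qquad G(t)\le\sqrt x\,G(xt).\tag{7}$$

Put $u_m=p_m^{2/3}$, $U(E)=\sum_{m\in E}u_m$, and $U=U(\mathcal M)$. Hölder's inequality gives

$$\sum_{m\in E}\frac{p_m}{\sqrt{x_m}}\ge\frac{U(E)^{3/2}}{\big(\sum_{m\in E}x_m\big)^{1/2}},\tag{8}$$

with equality when $x_m\propto u_m$. In particular, $a^0=u/U$ and $G(t)\ge G(0)/\sqrt{1+Mt}$.

### B. Analytical Results

Let $b^\circ_m=\min\{t,\mu u_m\}$, where $\mu\ge0$ is chosen so that $\sum_m b^\circ_m=tK$. This is the water-filling allocation that the FAPs would choose in the absence of device caches. The following lemma shows that it is also part of an exact joint optimum.

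**Lemma 1.** *Let $a^*_m=(\theta u_m-b^\circ_m)^+$, where $\theta$ is chosen so that $\sum_m a^*_m=1$. Then $(a^*,b^\circ)$ attains $J^*(t,K)$. Moreover, if $a\ge\epsilon a^0$ with $0<\epsilon\le1$, then*

$$J(a,b^\circ)\le J_t(a)+\epsilon^{-1/2}J^*(t,K).\tag{9}$$

*Proof.* Put $x_m=a^*_m+b^\circ_m=\max\{\theta u_m,b^\circ_m\}$. The derivative of $J$ in either $a_m$ or $b_m$ is $-\frac12(u_m/x_m)^{3/2}$. We have $x_m/u_m\ge\theta$, with equality if $a^*_m>0$. We also have $x_m/u_m\le\max\{\theta,\mu\}$, with equality if $b^\circ_m<t$. These are the Karush–Kuhn–Tucker conditions for the convex problem (2).

Since $b^\circ\le\mu u$, we have $(\theta-\mu)U\le1$. Hence, whenever $b^\circ_m<t$,

$$x_m\le(\mu+1/U)u_m=b^\circ_m+a^0_m\le(a_m+b^\circ_m)/\epsilon.$$

These objects contribute at most $\epsilon^{-1/2}J^*(t,K)$ to $J(a,b^\circ)$. The others contribute at most $J_t(a)$. ∎

**Theorem 1.** *For every $p$ and $\mathcal I$, with $\rho=\rho(p,\mathcal I)$,*

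$$\rho\le\Pi(p,\mathcal I)\le(1+\rho^{2/3})^{3/2}.$$

*The upper bound holds with the FAP allocation $b^\circ$, so neither tier needs to know the other.*

*Proof.* Taking $K=M$ in (3) gives the lower bound. For the upper bound, let $\bar a$ attain (6) and put $a=(1-\epsilon)\bar a+\epsilon a^0$. For $t\in\mathcal I$ we have $J_t(a)\le(1-\epsilon)^{-1/2}\rho\,G(t)$ and $G(t)\le J^*(t,K)$. By (9), the ratio in (3) is at most $(1-\epsilon)^{-1/2}\rho+\epsilon^{-1/2}$. Now take $\epsilon=1/(1+\rho^{2/3})$. ∎

Thus $\Pi$ and $\rho$ always have the same order, and their ratio tends to one as they grow. We can now state the first main result.

**Theorem 2.** *Let $1/M\le t_-<t_+\le1$ and $\Gamma=t_+/t_-$. As $\Gamma\to\infty$, uniformly in the other parameters,*

$$\sup_p\ \Pi(p,[t_-,t_+])^2=(1+o(1))\frac{\ln\Gamma}{\ln\ln\Gamma}.$$

*The same formula holds for $\mathcal I=[0,1]$ with $\Gamma=M$. Both statements also hold with $\rho$ in place of $\Pi$.*

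*Proof.* By Theorem 1, it suffices to treat $\rho$.

*Upper bound.* Let $N$ be the least integer with $N^N\ge\Gamma$, so that $N=(1+o(1))\ln\Gamma/\ln\ln\Gamma$. Put

$$t_j=t_+N^{-j},\qquad\bar a=\frac1N\sum_{j=0}^{N-1}a^{t_j}.$$

Every $t\in[t_-,t_+]$ satisfies $t_j/N\le t\le t_j$ for some $0\le j<N$. Then $\bar a_m+t\ge(a^{t_j}_m+t_j)/N$ for all $m$. Hence $J_t(\bar a)\le\sqrt N\,G(t_j)\le\sqrt N\,G(t)$.

*Lower bound.* For a large integer $N$, put $\eta=1/\ln N$ and $d=\lceil N\eta^{-5}\rceil$. Choose the largest $N$ with $d^N\le\Gamma$. Again $N=(1+o(1))\ln\Gamma/\ln\ln\Gamma$. For $1\le j\le N$, let

$$k_j=\lceil1/t_+\rceil\,d^{\,j-1},\qquad q_j=\eta^{-j}k_j^{-1/2},\qquad t_j=\frac{\eta}{Nk_j}.$$

Since $d\ge\max\{4,2N/\eta\}$, we have $\sum_jk_j\le d^N/t_+\le1/t_-\le M$ and $t_j\in[t_-,t_+]$.

Take disjoint classes $E_j$ of $k_j$ objects, and spread weight $q_j$ evenly over $E_j$. Normalizing the weights does not affect (6). The remaining objects receive weights tending to zero, and by continuity we may compute as if those weights were zero. Note that $U(E_j)^{3/2}=\eta^{-j}$.

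At density $t_j$, allocate the device caches in proportion to $u$ on $E_1\cup\dots\cup E_j$. Since $\eta\sqrt d\ge\sqrt N\eta^{-3/2}\ge2$, this gives

$$G(t_j)\le\Big(\sum_{i\le j}\eta^{-2i/3}\Big)^{3/2}+\eta^{-j}\sqrt{\frac N\eta}\sum_{i>j}(\eta\sqrt d)^{-(i-j)}\le\eta^{-j}\Big[(1-\eta^{2/3})^{-3/2}+2\eta\Big].$$

On the other hand, any $a\in\Delta$ gives total mass at most $1/N$ to some class $E_j$. For that $j$, (8) yields

$$J_{t_j}(a)\ge\frac{\eta^{-j}}{\sqrt{1/N+k_jt_j}}=\eta^{-j}\sqrt{\frac N{1+\eta}}.$$

Therefore $\rho^2\ge(1-o(1))N$.

*All densities.* For $t\le1/M$ we have $J_t(a^0)\le G(0)\le\sqrt2\,G(t)$. Mix an optimal allocation for $[1/M,1]$ with $a^0$ in the proportion $\rho(p,[1/M,1])^2:2$. This shows that

$$\rho(p,[1/M,1])^2\le\rho(p,[0,1])^2\le\rho(p,[1/M,1])^2+2,\tag{10}$$

which completes the proof. ∎

**Remark 1.** The lower bound only needs FAPs that can store the classes $E_j$, so it holds for any fixed and known $K\ge1/t_-$. It therefore applies inside the regime of [1], where $M=n^\gamma$, $K=n^\beta$, $f=n^\delta$, $\beta<\gamma$, and $\delta+\beta\ge1$. If $\delta$ is only known to lie in $[\delta_-,\delta_+]$, with $1-\beta\le\delta_-<\delta_+<1$, the worst-case loss is $(\delta_+-\delta_-+o(1))\ln n/\ln\ln n$.

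We next turn to Zipf popularity. Define

$$\psi_\alpha(S)=\begin{cases}1,&\alpha\le1\ \text{or}\ \alpha>3/2,\\ (\ln S)^{2\alpha-2},&1<\alpha<3/2,\\ \ln\ln S,&\alpha=3/2.\end{cases}$$

**Theorem 3.** *Suppose that $p$ is Zipf with a fixed exponent $\alpha$. As $S\to\infty$, uniformly in $M\ge S$,*

$$\rho(p,[1/S,1])^2=\Theta(\psi_\alpha(S)).$$

*Consequently, $\Pi(p,[0,1])^2=\Theta(\psi_\alpha(M))$.*

*Proof.* See Appendix A. ∎

**Remark 2.** The objective (2) does not charge for congestion at the FAPs. The upper bounds keep their order under an unknown charge $\zeta\ge0$ per FAP access, with objective $\sum_mp_m\min\{a_m^{-1/2},b_m^{-1/2}+\zeta\}$. For $\zeta\ge1$, this objective lies between $\max\{J(a,b),J_{\zeta^{-2}}(a)\}$ and $\sqrt2\,(J(a,b)+J_{\zeta^{-2}}(a))$. The design of Theorem 1 for $\mathcal I=[0,1]$ controls both terms. For $\zeta<1$, the objective is $\Theta(J(a,b))$.

## IV. Cache Placement under Arbitrary Deployments

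### A. Problem Formulation

Static devices can be loaded to suit the FAPs around them, but mobile devices drift away from those FAPs. We ask how large $L^*(T)/L^*(1)$ can be when the designer knows the deployment and may use any code.

The *dyadic squares* are obtained by repeatedly dividing $\mathbb T$ into four children, down to single sites. Any two of them are nested or disjoint. The side of $Q$ is denoted by $s(Q)$.

### B. Analytical Results

We begin with three lemmas. In the first two, the positions of all caches are fixed.

**Lemma 2.** *Suppose that an uncoded placement has $k$ copies of object $m$ in a dyadic square $Q$ of side $s$. Then the average of $R_m$ over $Q$ is at least $s/(32\sqrt{k+1})$. The bound with $k=0$ also holds for any placement whose caches in $Q$ do not determine $W_m$.*

*Proof.* Let $r=s/(16\sqrt{k+1})$. A site of $Q$ with $R_m\le r$ is within distance $r-1$ of a copy in $Q$ or of the complement of $Q$. There are at most $4kr^2+4sr\le s^2/2$ such sites. ∎

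**Lemma 3.** *Every placement can be replaced by an uncoded one that increases $\sum_vR_m(v)$ by a factor of at most $64$, simultaneously for all $m$.*

*Proof.* Let $Z_Q$ be the contents of the caches in $Q$, and let $\mathcal D(Q)$ be the set of objects that $Z_Q$ determines. Let $\mathcal N(Q)\subseteq\mathcal D(Q)$ consist of those determined by no child of $Q$. We claim that

$$\sum_{P\subseteq Q}|\mathcal N(P)|+H(Z_Q\mid W_{\mathcal D(Q)})\le\text{total cache size in }Q,\tag{11}$$

where $P$ ranges over dyadic squares. For a single site, the left side is $H(Z_Q)$. For a larger square with children $Q'$, put $E=\bigcup_{Q'}\mathcal D(Q')$. Then

$$|\mathcal N(Q)|+H(Z_Q\mid W_{\mathcal D(Q)})=H(Z_Q\mid W_E)\le\sum_{Q'}H(Z_{Q'}\mid W_{\mathcal D(Q')}),$$

and (11) follows by induction.

Process the squares in order of increasing size, storing each object of $\mathcal N(Q)$ in free cache space inside $Q$. By (11), there is always room. A site whose own caches determined $W_m$ now stores it. Every other site lies in a maximal square $Q\ne\mathbb T$ with $m\notin\mathcal D(Q)$. The parent of $Q$ now holds a copy, so the new value of $R_m$ is at most $2s(Q)$ on $Q$. By Lemma 2, the old average on $Q$ was at least $s(Q)/32$. ∎

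**Lemma 4.** *Let $Z_1,\dots,Z_n$ be functions of the library with $H(Z_i)\le1$, and let $w_1,\dots,w_n\ge0$. Let the random set $V(\xi)$ contain each $i$ independently with probability $\min\{1,\xi w_i\}$. Let $\xi_m\in(0,\infty]$ be the least $\xi$ for which $Z_{V(\xi)}$ determines $W_m$ with probability at least $1/2$. Then*

$$\sum_m\frac1{\xi_m}\le2\sum_iw_i.$$

*Proof.* Ignore the objects with $\xi_m=\infty$, and renumber the rest so that $\xi_1\le\xi_2\le\cdots$. Define

$$\phi_j(\xi)=\frac1\xi\sum_V\Pr(V(\xi)=V)\,H(Z_V\mid W_1,\dots,W_j).$$

For $V'\subseteq V$ and any random variable $Y$, the chain rule gives

$$H(Z_{V'}\mid Y)\ge\sum_{i\in V'}H(Z_i\mid Z_{\{i'\in V:\,i'<i\}},Y).$$

So retaining each element of $V$ with probability $\eta\in(0,1]$ retains, on average, at least a fraction $\eta$ of the conditional entropy. Since $\min\{1,\eta\xi w_i\}\ge\eta\min\{1,\xi w_i\}$, each $\phi_j$ is nonincreasing.

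Whenever $Z_V$ determines $W_j$, we have $I(Z_V;W_j\mid W_1,\dots,W_{j-1})=1$. Hence

$$\phi_{j-1}(\xi_j)\ge\frac1{2\xi_j}+\phi_j(\xi_j).$$

Sum over $j$, using $\phi_j(\xi_j)\ge\phi_j(\xi_{j+1})$ and $\phi_0\le\sum_iw_i$. ∎

The next two theorems show that the quantity (6) also governs the cost of mobility.

**Theorem 4.** *In the arbitrary-deployment model of Section II, for every $p$, $\kappa$, and $T$,*

$$c\,L^*(1)\le L^*(T)\le C\,\rho(p,[1/T,1])\,L^*(1).$$

*The upper bound is achieved without coding. Moreover, there is a random uncoded device placement, depending only on $p$ and $n$, with the following property. For every $\kappa$ and $T$, some uncoded FAP placement completes it to give $\mathbb E[L]\le C\rho(p,[0,1])L^*(T)$.*

*Proof.* See Appendix B. ∎

**Theorem 5.** *Let $0\le j_0<j_1$ be integers with $16^{j_1}\le\min\{T,n\}$. For every $p$, there is a deployment of at most $4^{-j_0}n$ FAPs, each of cache size $M$, for which*

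$$L^*(T)\ge c\,\rho(p,[4^{-j_1},4^{-j_0}])\,L^*(1).$$

*Proof.* See Appendix C. ∎

**Corollary 1.** *Let $S=\min\{T,M\}\to\infty$. Then*

$$\sup_{p,\kappa}\frac{L^*(T)}{L^*(1)}=\Theta\left(\sqrt{\frac{\ln S}{\ln\ln S}}\right).$$

*For Zipf popularity, the supremum over $\kappa$ is $\Theta(\sqrt{\psi_\alpha(S)})$. If $\min\{T,n\}\ge16M^2$, then for every $p$ the supremum over $\kappa$ is within absolute constant factors of $\Pi(p,[0,1])$.*

*Proof.* The upper bounds follow from Theorems 1–4 and (10). For the first two lower bounds, apply Theorem 5 with $j_0=0$ and $j_1=\lfloor\log_{16}S\rfloor$, and then Theorems 2 and 3. For the last, take $j_0=0$ and $j_1=\lceil\log_4M\rceil$, and use (10) and Theorem 1. ∎

**Remark 3.** In terms of distance to content, Corollary 1 shows how far the equivalence of mobile and static networks in [1, Remark 1] extends. It holds for every deployment when $\alpha\le1$ or $\alpha>3/2$. For $1<\alpha\le3/2$, it fails by an unbounded factor for some deployments, and coding cannot repair this. A delivery phase of $T=M^\epsilon$ slots, for any fixed $\epsilon>0$, already produces the full order of the worst-case loss.

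## V. Baseline Strategy

The baseline of [1, Sec. VII] optimizes each tier as if the other were absent. Under the constraints (1), it is the pair $(a^0,b^\circ)$.

**Theorem 6.** *As $M\to\infty$,*

$$\sup_{p,\ 0\le t\le1,\ 1\le K\le M}\left(\frac{J(a^0,b^\circ)}{J^*(t,K)}\right)^2=\Theta(M^{1/4}).$$

*Proof.* By (9), the upper bound follows if $J_t(a^0)=O(M^{1/8})G(t)$. This is trivial for $t=0$, and it follows from (7) for $t\ge M^{-1/4}$.

For $0<t<M^{-1/4}$, let $E=\{m:a^t_m\ge t\}$ and $q=\sum_{m\notin E}p_m$. We have $\sum_{m\in E}(a^t_m+t)\le2$, and $a^t_m+t\le2t$ outside $E$. With $g=\sqrt2\,G(t)$, it follows from (8) and (5) that $U(E)\le g^{2/3}$ and $q\le g\sqrt t$. By concavity,

$$U\le U(E)+M^{1/3}q^{2/3}\le g^{2/3}\big(1+(Mt)^{1/3}\big).$$

Therefore

$$J_t(a^0)\le U(E)\sqrt U+\frac q{\sqrt t}\le g\Big(\sqrt{1+(Mt)^{1/3}}+1\Big)=O(M^{1/8})G(t).$$

For the lower bound, let $p_1=1-M^{-1/8}$ and spread the remaining mass evenly. Take $t=M^{-1/4}$ and $K=M$. Caching object $1$ at every device gives $G(t)\le2$. However, $U=\Omega(M^{1/4})$, so $a^0_1=O(M^{-1/4})$ and $J_t(a^0)=\Omega(M^{1/8})$. ∎

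**Remark 4.** For Zipf popularity with $1<\alpha<3/2$, take $K=M$ and $t=a^0_1=\Theta(M^{2\alpha/3-1})$. Then $J_t(a^0)\ge(2t)^{-1/2}$. By (A.1) below, the baseline loses $\Omega(M^{2(\alpha-1)(3-2\alpha)/3})$. At $\alpha=5/4$ this is $\Omega(M^{1/12})$, while the best separate design loses $\Theta(\sqrt{\ln M})$.

## VI. Concluding Remarks

For the allocation objective of [1], knowing the FAP tier is worth a factor $(1+o(1))\ln M/\ln\ln M$ to the device tier in the worst case. The same minimax problem determines how much random-walk mobility can increase the mean distance to content under arbitrary deployments and codes.

We have not determined the leading constant in Corollary 1. The throughput of irregular deployments, and the benefit of refreshing device caches during delivery, are also left open.

## Appendix A: Proof of Theorem 3

The statement about $\Pi$ follows from the one about $\rho$ by (10) and Theorem 1. Throughout, $t\in[1/M,1]$ unless stated otherwise.

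**Case $\alpha>3/2$.** We have $J_t(a^0)\le U^{3/2}=O(1)$ and $G(t)\ge1/\sqrt2$.

**Case $\alpha\le1$.** By Lemma 1 with $K=M$, the sequence $a^t_m$ is nonincreasing in $m$. Hence $a^t_m\le1/m$, and

$$G(t)\ge(3t)^{-1/2}\sum_{m\ge1/(2t)}p_m.$$

For $\alpha<1$ the sum is $\Omega(1)$, so $J_t(a^0)\le t^{-1/2}=O(G(t))$.

For $\alpha=1$, let $h=\sum_{m\le M}1/m$. The sum is then $\Omega((1+\ln(Mt))/h)$. Also $a^0_m\ge m^{-2/3}M^{-1/3}/3$. Splitting at $m_0=M(Mt)^{-3/2}$ gives

$$hJ_t(a^0)\le\sqrt3\,M^{1/6}\sum_{m\le m_0}m^{-2/3}+t^{-1/2}\sum_{m_0<m\le M}\frac1m=O\big(t^{-1/2}(1+\ln(Mt))\big).$$

Again $J_t(a^0)=O(G(t))$.

For the two remaining cases, let $E=\{1,\dots,\lceil1/t\rceil\}$. Inequality (8) and its equality case give

$$\frac{U(E)^{3/2}}{\sqrt3}\le G(t)\le U(E)^{3/2}+t^{-1/2}\sum_{m\notin E}p_m.$$

Consequently,

$$G(t)=\begin{cases}\Theta(t^{\alpha-3/2}),&1<\alpha<3/2,\\ \Theta\big((1+\ln(1/t))^{3/2}\big),&\alpha=3/2.\end{cases}\tag{A.1}$$

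By (7), the bound $G(t)=O(t^{\alpha-3/2})$ also holds for $t>1$.

**Case $1<\alpha<3/2$.** Put $N=1+\lfloor\log_2S\rfloor$, $t_j=2^j/S$, and $\bar a=N^{-1}\sum_{j=0}^{N-1}a^{Nt_j}$. For $t_j\le t<2t_j$, we have $\bar a_m+t\ge(a^{Nt_j}_m+Nt_j)/N$. Hence

$$J_t(\bar a)\le\sqrt N\,G(Nt_j)=O(N^{\alpha-1})\,G(t).$$

Conversely, consider the disjoint ranges $(k,2k]$, where $k\le\sqrt S$ is a power of two. Their number is $N'=\Theta(\ln S)$, and any $a\in\Delta$ gives mass at most $1/N'$ to one of them. For this $k$, take $t=1/(N'k)$, which lies in $[1/S,1]$ for large $S$. By (8), $J_t(a)=\Omega(k^{3/2-\alpha}\sqrt{N'})$. By (A.1), $G(t)=O((N'k)^{3/2-\alpha})$. The ratio is $\Omega((\ln S)^{\alpha-1})$.

**Case $\alpha=3/2$.** Let $\bar a$ be the average of $a^{t_j}$ over the $N=O(\ln\ln S)$ distinct values of $t_j=\max\{1/S,e^{1-2^j}\}$, $j\ge0$. For $t_j\le t\le t_{j-1}$, (A.1) gives $J_t(\bar a)\le\sqrt N\,G(t_j)=O(\sqrt N)\,G(t)$.

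Conversely, consider the disjoint ranges $(k,k^2]$, where $k=2^{2^j}$ and $\ln S\le k\le S^{1/3}$. Their number is $N'=\Theta(\ln\ln S)$, and any $a\in\Delta$ gives mass at most $1/N'$ to one of them. For this $k$, take $t=k^{-3}\in[1/S,1]$. Since $k\ge N'$ for large $S$, (8) and (A.1) give

$$J_t(a)=\Omega\left(\frac{(\ln k)^{3/2}}{\sqrt{1/N'+1/k}}\right)=\Omega(\sqrt{N'})\,G(t).\qquad∎$$

## Appendix B: Proof of Theorem 4

### Lower bound

Take any placement, with mean distance $L$ over $T$ slots. Choose a slot uniformly at random, and apply Lemma 3 to the positions at that slot. Let $x_m(Q)$ be the expected number of copies of $m$ in $Q$ in the resulting uncoded configuration. Each site contains one device in expectation, so $\sum_mx_m(\{v\})\le\kappa(v)+1$. Also $x_m(\mathbb T)\ge1$.

These numbers form a flow. It runs from a source to each site $v$, then to the nodes $(m,\{v\})$, then from each $(m,Q)$ to $(m,\text{parent of }Q)$, and finally from $(m,\mathbb T)$ to a sink. By the integrality of network flows, the value on every arc can be rounded up or down so that the result is still a flow. This gives a feasible static placement with a copy of $m$ in every dyadic square satisfying $x_m(Q)\ge1$.

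In that placement, $R_m\le2s(Q)$ on each maximal square with $x_m(Q)<1$, and $R_m=1$ at all other sites. By Lemma 2 and Jensen's inequality, the random uncoded configuration has expected average $R_m$ at least $s(Q)/(32\sqrt2)$ on such a square. Hence $L^*(1)\le CL$.

### Upper bound

By Lemma 3, there is an uncoded static placement with mean distance $L_0\le65L^*(1)$. Call it the *reference* placement. We may assume that no cache holds an object twice, so each site has at most two copies of each object.

**Step 1: A local FAP density.** Call a dyadic square $Q$ *rich* if $\sum_{v\in Q}\kappa(v)\ge s(Q)^2$. Starting from $\mathbb T$, divide a square whenever it has four children and all of them are rich. Let $\mathcal P$ be the final partition, and let $P(v)$ be its member containing $v$. Either $\mathcal P=\{\mathbb T\}$ or all its members are rich. We claim that

$$\frac1n\sum_vG\big(s(P(v))^{-2}\big)\le256L_0.\tag{B.1}$$

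If $P\in\mathcal P$ is a single site, the reference cost there is at least $1\ge G(1)$. Otherwise, $P$ has a child $Q$, of side $s$, that is not rich. Let $k_m$ count the reference copies of $m$ in $Q$. Then $a_m=k_m/(2s^2)$ defines a point of $\Delta$. With $t=s(P)^{-2}=1/(4s^2)$, we have $(k_m+1)/s^2\le4(a_m+t)$. Lemma 2 gives

$$\sum_{v\in Q}\sum_mp_mR_m(v)\ge\frac{s^2}{64}J_t(a)\ge\frac{|P|}{256}G(t).$$

Summing over $\mathcal P$ proves (B.1).

**Step 2: Grouping the copies.** For each object, treat its FAP copies and its device copies separately. Scan the dyadic squares in order of increasing size. In each square, form groups of four from the ungrouped copies of one kind, for as long as possible. Every dyadic square with at least seven copies of $m$ then contains a whole group for $m$.

Let $Q_m(v)$ be the smallest dyadic square containing $v$ and at least seven copies of $m$, or $\mathbb T$ if there is none. Its side is at least two. The maximal squares with at most six copies of $m$ partition $\mathbb T$, and $s(Q_m(v))\le2s(Q)$ on each such square $Q$. By Lemma 2,

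$$\frac1n\sum_v\sum_mp_m\,s(Q_m(v))\le CL_0.\tag{B.2}$$

**Step 3: The new placement.** Call the space for one object a *unit*. Suppose that the members of some groups are mapped to units, with at most four copies mapped to any unit. Any $k$ groups then reach at least $k$ units. By Hall's theorem, each group can be given its own unit among the images of its members. We store the group's object in that unit.

Call the dyadic squares of side two *quads*. Divide the devices into four classes according to their starting position within a quad. Let $\bar a$ attain $\rho=\rho(p,[1/T,1])$. Fill the caches as follows.

- Each class-1 device independently stores object $m$ with probability $\bar a_m$.
- The class-2 devices store one copy of every object. This is possible because $n\ge4M$.
- Map each device copy to the class-3 device of its quad, and apply Hall's theorem to the device groups.
- Map each FAP copy to the unit it occupies. If $\mathcal P\ne\{\mathbb T\}$, also map the device copies in each $P\in\mathcal P$ to distinct FAP units in $P$, which is possible because $P$ is rich. At most two copies go to each unit. Apply Hall's theorem to all the groups so mapped.

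**Step 4: Retrieval distances.** Fix $v$, $m$, and $\tau<T$. Write $Q=Q_m(v)$, $P=P(v)$, and $R=R_m(v,\tau)$ for the new placement. We claim that

$$\mathbb E[R]\le s(Q)+\min\{s(P),\sqrt T\}.\tag{B.3}$$

If $Q=\mathbb T$, or if $Q$ contains a FAP group for $m$, then $R\le s(Q)$. Otherwise, $Q$ contains a device group for $m$. In that case a class-3 device that started in $Q$ holds $m$, and its expected displacement is at most $\sqrt T$. This gives $\mathbb E[R]\le s(Q)+\sqrt T$.

For the other bound, if $P=\mathbb T$ then $R\le s(P)$. If not, a FAP holds $m$ in some $P'\in\mathcal P$ that meets $Q$. Either $P'\subseteq Q$, or $P'\supseteq Q$ and so $P'=P$. Thus $R\le\max\{s(Q),s(P)\}$, which proves (B.3).

By translation invariance, each quad contains one class-1 device in expectation at every slot. For $1\le r\le\ell/2$, the ball $\mathbb B(v,r)$ contains at least $(r-1)^2$ quads. Independence of the devices gives $\Pr(R>r)\le e^{-\bar a_m(r-1)^2}$. Since $R\le\ell/2+1$, summing over $r$ gives $\mathbb E[R]\le3\bar a_m^{-1/2}$.

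Put $t=\max\{s(P)^{-2},1/T\}\in[1/T,1]$. Combining the last bound with (B.3),

$$\mathbb E[R]\le s(Q_m(v))+\frac{3\sqrt2}{\sqrt{\bar a_m+t}}.$$

Moreover, $J_t(\bar a)\le\rho\,G(t)\le\rho\,G(s(P)^{-2})$. Averaging over $m$, $v$, and $\tau$, and using (B.1) and (B.2), we obtain $\mathbb E[L]\le C\rho L_0$. Some outcome of the class-1 choices is at least this good.

For the last assertion of the theorem, let $\bar a$ attain $\rho(p,[0,1])$ and leave class 3 empty. The device placement then depends only on $p$ and $n$. Step 4 applies with $t=s(P)^{-2}$ and gives $\mathbb E[L]\le C\rho(p,[0,1])L^*(1)$. Finally, use $L^*(1)\le CL^*(T)$. ∎

## Appendix C: Proof of Theorem 5

**Step 1: A hard mixture of densities.** Put $t_j=4^{-j}$ for $j_0\le j\le j_1$, and let $\rho'=\rho(p,\{t_{j_0},\dots,t_{j_1}\})$. For $t_j\le t\le4t_j$, we have $J_t\le J_{t_j}$, and $G(t_j)\le2G(t)$ by (7). Hence $\rho(p,[4^{-j_1},4^{-j_0}])\le2\rho'$.

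The functions $J_{t_j}$ are convex and continuous on the compact convex set $\Delta$. By the minimax theorem, there is a probability vector $\omega$ such that $\sum_j\omega_jJ_{t_j}(a)/G(t_j)\ge\rho'$ for all $a\in\Delta$. Let $\nu$ be the probability vector with $\nu_j\propto\omega_j/G(t_j)$. Then, for all $a\in\Delta$,

$$\sum_j\nu_jJ_{t_j}(a)\ge\rho'\,\bar G,\qquad\text{where }\ \bar G=\sum_j\nu_jG(t_j)\ge\frac1{\sqrt2}.\tag{C.1}$$

**Step 2: The deployment.** Let $\sigma=2^{j_1}$. Divide $\mathbb T$ into dyadic *tiles* of side $\sigma^2$, and divide each tile into $\sigma^2$ *blocks* of side $\sigma$. In every tile, give type $j$ to $\lceil\nu_j\sigma^2/2\rceil$ blocks for each $j>j_0$, and give type $j_0$ to the rest. Since $j_1\le\sigma^2/2$, this is possible, and every type $j$, including $j_0$, covers at least a fraction $\nu_j/2$ of the tile.

Divide each block of type $j$ into femto cells of side $2^j$. Put a FAP of cache size $M$ at one corner of each femto cell. This uses at most $4^{-j_0}n$ FAPs.

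**Step 3: Static devices.** Let every FAP store the library. In a femto cell of side $s=2^j$, let each device independently store object $m$ with probability $a^{t_j}_m$. At any site $v$ of the cell, $R_m\le s$. For $r\le s$, the ball $\mathbb B(v,r)$ contains at least $r^2$ sites of the cell, so $\Pr(R_m>r)\le\exp(-a^{t_j}_mr^2)$. Therefore

$$\mathbb E[R_m]\le\min\big\{s,\,2(a^{t_j}_m)^{-1/2}\big\}\le3\,(a^{t_j}_m+t_j)^{-1/2}.$$

Using $G(t_{j_0})\le\bar G$ and $\sum_jG(t_j)\le2\sigma$, we obtain

$$L^*(1)\le3G(t_{j_0})+3\sum_{j>j_0}\Big(\frac{\nu_j}2+\frac1{\sigma^2}\Big)G(t_j)\le C\bar G.\tag{C.2}$$

**Step 4: Mobile devices.** Fix any placement, with device contents $Z_1,\dots,Z_n$. Fix a tile and a slot $\tau\ge T/2$, and put

$$w_i=\max_{y\in\text{tile}}\Pr(\text{device }i\text{ is at }y\text{ at slot }\tau).$$

We use the Gaussian upper bound for simple random walk $X$ on $\mathbb Z^2$ started at the origin [13]:

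$$\Pr(X_\tau=z)\le C\tau^{-1}e^{-|z|^2/(C\tau)}\qquad(\tau\ge1,\ z\in\mathbb Z^2),$$

where $|\cdot|$ is the Euclidean norm. Lift the torus to $\mathbb Z^2$ and fix a point $y_0$ of the tile. Since $\sigma^4\le T\le2\tau$, every $y$ in the tile satisfies $|z-y|^2\ge|z-y_0|^2/2-4\tau$ for all $z$. Summing over all starting points $z\in\mathbb Z^2$ shows that $\sum_iw_i\le C_0$ for an absolute constant $C_0\ge1$.

Let $\xi_m$ be as in Lemma 4. By that lemma, $a_m=1/(2C_0\xi_m)$ defines a point $a\in\Delta$. We show that this single vector bounds the retrieval distance in every femto cell of the tile.

Consider a femto cell of side $s=2^j\ge4$, and a site $v$ in its central square of side $s/2$. Put $x=\min\{\sqrt{\xi_m}/2,\,s/4\}$ and $r=\lfloor x\rfloor$. If $r=0$, then $R_m\ge1>x$.

If $r\ge1$, the ball $\mathbb B=\mathbb B(v,r)$ lies in the cell, contains no FAP, and has $|\mathbb B|<4r^2\le\xi_m$ sites. Each device $i$ lies in it independently, with probability at most $\min\{1,|\mathbb B|w_i\}$. The set of devices in the ball is thus stochastically dominated by $V(|\mathbb B|)$, and it determines $W_m$ with probability less than $1/2$. So $\Pr(R_m\ge r+1)>1/2$.

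In both cases,

$$\mathbb E[R_m(v,\tau)]\ge\frac x2\ge\frac1{8\sqrt{C_0}}\,(a_m+t_j)^{-1/2}.$$

For $s\le2$, the same bound holds at every site, because $R_m\ge1$.

It follows that the mean retrieval distance over a cell of type $j$ is at least $cJ_{t_j}(a)$. By (C.1), the mean over the tile is at least $c\rho'\bar G$. This holds for every tile and every slot $\tau\ge T/2$, and such slots make up at least a third of the horizon. Hence $L^*(T)\ge c\rho'\bar G$. Comparison with (C.2) proves the theorem. ∎
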